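\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem*{theorem}{Theorem}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathcal{I}}

\title{On variance of the inverse probability weighted effect in the treated:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average treatment effect in the treated (ATT) is often estimated by inverse probability weighting. Reifeis and Hudgens showed that the ``robust'' variance estimator, which treats the weights as known, can then be too large or too small, whereas the estimator based on stacked estimating equations is consistent. Here a short, self-contained proof of their result is given, including their general variance formula. It assumes no unmeasured confounding, a correctly specified logistic propensity score model, covariates with a finite nonsingular covariance matrix, and a finite known-weights asymptotic variance. The formula comes from expanding a single ratio, with the remainder bounded by one inequality. The two directions of error come from an exact identity for a binary covariate, with no numerical work. The same example shows that the limiting coverage of the robust 95\% confidence interval can be any number strictly between 0 and 1.
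\end{abstract}

Keywords: confounding, covariate balance, Huber-White sandwich variance estimator, propensity score, variance estimation

\section{Introduction}

Inverse probability weighting (IPW) is a standard way to adjust for measured confounding in observational studies. When the question concerns those who actually received a treatment, the estimand is the average treatment effect in the treated (ATT), and each untreated individual is weighted by the estimated odds of treatment. Regression software then supplies a ``robust'' or Huber-White (HW) standard error that regards the weights as fixed. For the average effect in the whole population this shortcut is conservative \citep{LD}. \citet{RH}, hereafter RH, showed that for the ATT it need not be. Under a logistic propensity score model they derived the asymptotic variances with estimated and with known weights, gave a consistent estimator of the former, and showed that either variance may be the larger. Their proof applies estimating equation theory to all parameters jointly, multiplies out a block sandwich matrix, and evaluates the result by computer in four examples.

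Several related results are available. \citet{Orihara} uses the same block calculation to find sufficient conditions for the HW estimator to be conservative. The variance can also be reached by the usual linearization of two-step estimators \citep{NM}; see \citet{KM} and \citet{Kostouraki} for the ATT. Differences of either sign also arise for matching on an estimated propensity score \citep{AI}, and for the ATT efficiency bound when an outcome predictor is added to the covariates \citep{WL,Okubo}.

The proof given here rests on two observations. First, with a binary covariate the estimated weights balance the covariate exactly. For suitable outcomes the IPW estimator is then a multiple of one sample mean, and both directions of error can be read off without the general variance formula. Second, in general only the untreated mean involves the estimated weights, and these are the true weights times an exponential factor that is uniformly close to one. One bound on that factor yields the variance formula and the consistency of both variance estimators. No general estimating equation theorem, uniform law of large numbers, block matrix product or efficiency theory is needed.

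The ingredients have earlier sources. Exact balance is the equivalence of weighting and standardization \citep{SM}, and \citet{HIR} used a binary covariate to explain why estimated weights can improve precision. The bound on the exponential factor uses a device familiar from \citet{Owen} and \citet{HP}. The resulting linearization is the known one. The contribution is the shorter argument, under explicit second moment conditions.

Section \ref{sec:methods} defines the estimators, states the result, and proves that both directions of error occur. Section \ref{sec:disc} gives a brief discussion. The remaining derivations are in the Appendices.

\section{Methods}\label{sec:methods}

\subsection{IPW ATT Estimator}

Let $A$ be a binary treatment, $L$ a column vector of covariates, $Y^0$ and $Y^1$ the potential outcomes, and $Y=AY^1+(1-A)Y^0$ the observed outcome. Put $p_1=P(A=1)$, $\mu_a=E(Y^a\mid A=1)$ and $ATT=\mu_1-\mu_0$. The data are $n$ independent copies of $(L,A,Y)$. Sample means are written $\Pn$, and $|\cdot|$ is the Euclidean norm. With $X=(1,L^T)^T$ and $\alpha=(\alpha_0,\alpha_1^T)^T$, the logistic model for the propensity score $e=P(A=1\mid L)$ is
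\begin{equation}\label{eq:model}
h=\frac{e}{1-e}=\exp(\alpha^TX).
\end{equation}
Define the weights and weighted residuals of the two treatment groups by
\[
w_1=A,\qquad w_0=(1-A)h,\qquad U_a=w_a(Y-\mu_a).
\]
Two conditions are assumed.
\begin{itemize}
\item[(C1)] Model (\ref{eq:model}) holds, and $Y^a$ is independent of $A$ given $L$ for $a=0,1$.
\item[(C2)] The covariance matrix of $L$ is finite and nonsingular, and $\mu_a$ and $E(U_a^2)$ are finite for $a=0,1$.
\end{itemize}
Condition (C1) is the setting of RH. Condition (C2) takes the place of the regularity conditions they leave unspecified (see also the end of Appendix \ref{app:B}). It allows unbounded covariates and weights, and it holds in all four of their examples.

By (C1), $E(w_0\mid L,Y^0)=(1-e)h=e=E(A\mid L,Y^0)$. Hence, whenever the right side exists,
\begin{equation}\label{eq:weight}
E\{w_af(Y,L)\}=E\{Af(Y^a,L)\},\qquad a=0,1,
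\end{equation}
the case $a=1$ being immediate. In particular $E(w_a)=p_1$ and $E(U_a)=0$.

Let $\hat\alpha$ be the maximum likelihood estimator (MLE) of $\alpha$, and let $\hat e$ and $\hat w_a$ be the corresponding fitted values. The IPW estimator is
\[
\widehat{ATT}=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_a=\Pn(\hat w_aY)/\hat q_a,\qquad \hat q_a=\Pn\hat w_a.
\]
Its counterpart with the true weights is $\widehat{ATT}^*=\hat\mu_1^*-\hat\mu_0^*$. Note that $\hat\mu_1=\hat\mu_1^*$.

\subsection{Variance Estimators of the ATT Estimator}

With known weights,
\begin{equation}\label{eq:known}
\hat\mu_a^*-\mu_a=\frac{\Pn U_a}{\Pn w_a}=p_1^{-1}\Pn U_a+o_p(n^{-1/2}).
\end{equation}
Since $U_1U_0=0$, the central limit theorem gives $\sqrt n(\widehat{ATT}^*-ATT)\to^d N(0,\Sigma^*)$, where
\begin{equation}\label{eq:star}
\Sigma^*=p_1^{-2}E(U_1^2+U_0^2)=p_1^{-2}\left[E\{A(Y^1-\mu_1)^2\}+E\{eh(Y^0-\mu_0)^2\}\right].
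\end{equation}
Estimating the weights turns out to add one scalar term $T$ to $U_0$. It is defined by
\[
S=(A-e)X,\qquad \I=E\{e(1-e)XX^T\},\qquad d=E(U_0X),\qquad T=d^T\I^{-1}S.
\]
Here $E(S)=0$ and $E(SS^T)=\I$. By (C2), $\I$ is finite and positive definite, and $E|U_0X|<\infty$ by the Cauchy-Schwarz inequality.

Let $\hat U_a$, $\hat S$, $\hat\I$, $\hat d$ and $\hat T$ be the plug-in versions, with $\hat\alpha$, $\hat\mu_a$ and $\Pn$ in place of $\alpha$, $\mu_a$ and $E$. The HW and the stacked estimating equations (SEE) variance estimators are $\hat\Sigma^*/n$ and $\hat\Sigma/n$, where
\begin{equation}\label{eq:est}
\hat\Sigma^*=\Pn\left\{\left(\frac{\hat U_1}{\hat q_1}-\frac{\hat U_0}{\hat q_0}\right)^2\right\},\qquad
\hat\Sigma=\Pn\left\{\left(\frac{\hat U_1}{\hat q_1}-\frac{\hat U_0+\hat T}{\hat q_0}\right)^2\right\}.
\end{equation}
Appendix \ref{app:B} checks that $\hat\Sigma$ is exactly the sandwich estimator of RH.

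\begin{theorem}
Assume (C1) and (C2).
\begin{itemize}
\item[(a)] $\sqrt n(\widehat{ATT}-ATT)\to^dN(0,\Sigma)$, where
\begin{equation}\label{eq:sigma}
\Sigma=p_1^{-2}E\{(U_1-U_0-T)^2\}=\Sigma^*+p_1^{-2}(c_{11}+c_{22}-2c_{12}),
\end{equation}
with $c_{11}=0$, $c_{12}=E(U_1T)$ and $c_{22}=E(T^2)+2E(U_0T)$.
\item[(b)] $\hat\Sigma\to^p\Sigma$ and $\hat\Sigma^*\to^p\Sigma^*$.
\item[(c)] Let $L$ have any nondegenerate Bernoulli distribution, and let $Y^0=L$ and $Y^1=\beta L$. For every $\alpha$, some values of $\beta$ give $0<\Sigma<\Sigma^*$ and others give $0<\Sigma^*<\Sigma$. As $\beta$ and $\alpha_0$ vary, $\Sigma/\Sigma^*$ takes every positive value.
\end{itemize}
\end{theorem}

Equation (\ref{eq:sigma}) is equation (6) of RH, with the same constants $c_{km}$. Parts (a) and (b) are proved in Appendices \ref{app:A} and \ref{app:B}, and part (c) in the next section.

When both variances are positive, (a) and (b) show that the SEE Wald 95\% interval has limiting coverage 0.95. The HW interval has limiting coverage $2\Phi\{z(\Sigma^*/\Sigma)^{1/2}\}-1$, where $\Phi$ is the standard Normal distribution function and $z=\Phi^{-1}(0.975)$. By (c), this can be any number in $(0,1)$.

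\subsection{Asymptotic Calculations}\label{sec:calc}

Consider the setting of (c). Conditions (C1) and (C2) hold because all variables are bounded and the potential outcomes are functions of $L$. Put
\[
\lambda=E(L\mid A=1),\qquad v_a=p_1^{-2}E\{w_a^2(L-\lambda)^2\}>0.
\]
Let $\bar L$ be the sample mean of $L$ among the treated. As in (\ref{eq:known}), $\sqrt n(\bar L-\lambda)\to^dN(0,v_1)$.

Let $n_{al}$ count the individuals with $A=a$ and $L=l$. With probability tending to one all four counts are positive. Model (\ref{eq:model}) is saturated, so the fitted odds at $L=l$ are then $n_{1l}/n_{0l}$, and the untreated individuals with $L=l$ have total weight exactly $n_{1l}$. Therefore $\hat\mu_0=\bar L$. Also $\hat\mu_1=\beta\bar L$, so
\[
\widehat{ATT}=(\beta-1)\bar L\qquad\text{and}\qquad\Sigma=(\beta-1)^2v_1.
\]
On the other hand, (\ref{eq:star}) gives $\Sigma^*=\beta^2v_1+v_0$. With $\kappa=v_0/v_1$,
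\begin{equation}\label{eq:ratio}
\frac{\Sigma}{\Sigma^*}=\frac{(\beta-1)^2}{\beta^2+\kappa}.
\end{equation}
This ratio is $0$ at $\beta=1$ and $1+1/\kappa$ at $\beta=-\kappa$, and by continuity it takes every value in between. By (\ref{eq:weight}), $\kappa=E\{Ah(L-\lambda)^2\}/E\{A(L-\lambda)^2\}$ is a weighted average of the two values of $h$. Hence $\kappa\to0$ as $\alpha_0\to-\infty$, which proves (c). \qed

\medskip
For instance, if $A$ and $L$ are independent fair coins, then $\kappa=1$. In the limit the HW variance is half the true variance when $\beta=-1$, and five times the true variance when $\beta=2$. When $\alpha_1=0$, so that there is no confounding, the difference $\Sigma-\Sigma^*$ above coincides with the difference of efficiency bounds in Theorem 1(b) of \citet{Okubo}.

The absence of outcome noise is only a convenience. The same argument applies to $Y^a=\theta_a+\beta_aL$. Now add an error $\varepsilon$ with mean $0$ and variance $\sigma^2$, independent of $(A,L)$. This leaves $T$ unchanged and adds to $U_1-U_0$ the term $(w_1-w_0)\varepsilon$, which is uncorrelated with every function of $(A,L)$. Thus
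\begin{equation}\label{eq:noise}
\Sigma=(\beta_1-\beta_0)^2v_1+s,\qquad\Sigma^*=\beta_1^2v_1+\beta_0^2v_0+s,\qquad s=\sigma^2p_1^{-2}E(w_1^2+w_0^2).
\end{equation}
As a check, which the proof does not use, Table \ref{tab} evaluates (\ref{eq:noise}) for the two binary scenarios of RH. The last two columns agree with their Table 2.

\begin{table}[ht]
\centering
\caption{Asymptotic variances from (\ref{eq:noise}) for scenarios (i) and (ii) of RH, in which $\sigma=0.5$.}\label{tab}
\begin{tabular}{rrrrrrrrr}
\hline
Scenario & $P(L=1)$ & $(\alpha_0,\alpha_1)$ & $(\beta_0,\beta_1)$ & $v_1$ & $v_0$ & $s$ & $\Sigma$ & $\Sigma^*$\\
\hline
(i) & 0.5 & $(-1,-2)$ & $(-1.5,0)$ & 0.806 & 0.079 & 2.086 & 3.90 & 2.26\\
(ii) & 0.3 & $(1,0.1)$ & $(1.5,2)$ & 0.288 & 0.840 & 1.291 & 1.36 & 4.33\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The HW estimator adds the variances of the two weighted means as though the means were uncorrelated. In large samples this is correct for known weights. Estimated weights, however, make the untreated group follow the chance covariate composition of the treated group. In Section \ref{sec:calc} it does so exactly, and the two means share a single fluctuation. That fluctuation cancels in their difference when the covariate affects both potential outcomes alike. It is reinforced when the covariate affects them in opposite directions. By (\ref{eq:ratio}), no fixed inflation factor makes the HW standard error conservative for all distributions, although very large ratios in this example require a rare treatment.

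As in RH, the results are large sample statements for a fixed distribution and a correctly specified logistic model. They do not address finite sample accuracy, which RH study by simulation.

\begin{thebibliography}{99}

\bibitem[Abadie and Imbens(2016)]{AI} Abadie, A. and Imbens, G.~W. (2016). Matching on the estimated propensity score. \emph{Econometrica}, 84(2):781--807.

\bibitem[Hirano et~al.(2003)]{HIR} Hirano, K., Imbens, G.~W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71(4):1161--1189.

\bibitem[Hjort and Pollard(1993)]{HP} Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, arXiv:1107.3806.

\bibitem[Kitagawa and Muris(2016)]{KM} Kitagawa, T. and Muris, C. (2016). Model averaging in semiparametric estimation of treatment effects. \emph{Journal of Econometrics}, 193(1):271--289.

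\bibitem[Kostouraki et~al.(2024)]{Kostouraki} Kostouraki, A., Hajage, D., Rachet, B., et al. (2024). On variance estimation of the inverse probability-of-treatment weighting estimator: A tutorial for different types of propensity score weights. \emph{Statistics in Medicine}, 43(13):2672--2694.

\bibitem[Lunceford and Davidian(2004)]{LD} Lunceford, J.~K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: A comparative study. \emph{Statistics in Medicine}, 23(19):2937--2960.

\bibitem[Newey and McFadden(1994)]{NM} Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier.

\bibitem[Okubo(2026)]{Okubo} Okubo, S. (2026). Optimal covariate adjustment beyond the average treatment effect: Treated-population and overlap-weighted estimands. arXiv:2609.11222.

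\bibitem[Orihara(2023)]{Orihara} Orihara, S. (2023). Evaluating the conservativeness of robust sandwich variance estimator in weighted average treatment effects. arXiv:2310.20182.

\bibitem[Owen(1990)]{Owen} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics}, 18(1):90--120.

\bibitem[Reifeis and Hudgens(2020)]{RH} Reifeis, S.~A. and Hudgens, M.~G. (2020). On variance of the treatment effect in the treated using inverse probability weighting. arXiv:2011.11874. Published version: \emph{American Journal of Epidemiology}, 191(6):1092--1097, 2022. Equation and table numbers refer to the 2020 version.

\bibitem[Sato and Matsuyama(2003)]{SM} Sato, T. and Matsuyama, Y. (2003). Marginal structural models as a tool for standardization. \emph{Epidemiology}, 14(6):680--686.

\bibitem[White and Lu(2011)]{WL} White, H. and Lu, X. (2011). Causal diagrams for treatment effect estimation with application to efficient covariate selection. \emph{Review of Economics and Statistics}, 93(4):1453--1459.

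\end{thebibliography}

\appendix

\section{IPW ATT Estimator Asymptotic Variance}\label{app:A}

Two standard facts are used. First, for independent copies $Z_i$ of any $Z$ with $E|Z|^2<\infty$,
\begin{equation}\label{eq:max}
\max_{i\le n}|Z_i|=o_p(\sqrt n),
\end{equation}
because $nP(|Z|>r\sqrt n)\le r^{-2}E\{|Z|^2\,1(|Z|>r\sqrt n)\}\to0$ for each $r>0$. Second, the logistic MLE exists with probability tending to one, and
\begin{equation}\label{eq:mle}
\delta=\hat\alpha-\alpha=\I^{-1}\Pn S+o_p(n^{-1/2}).
\end{equation}
For completeness, (\ref{eq:mle}) is proved in Appendix \ref{app:C}. Together these facts give
\[
\eta=\max_{i\le n}|\delta^TX_i|\le|\delta|\max_{i\le n}|X_i|=o_p(1).
\]

Since $\hat w_0=w_0\exp(\delta^TX)$,
\[
\hat\mu_0-\mu_0=\frac{\Pn\{U_0\exp(\delta^TX)\}}{\Pn\{w_0\exp(\delta^TX)\}}.
\]
The denominator $\hat q_0$ lies between $\exp(-\eta)\Pn w_0$ and $\exp(\eta)\Pn w_0$, so it tends to $p_1$ in probability. For the numerator, use $|\exp(x)-1-x|\le x^2$ for $|x|\le1$. When $\eta\le1$,
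\begin{equation}\label{eq:rem}
\left|\Pn\{U_0\exp(\delta^TX)\}-\Pn U_0-\delta^T\Pn(U_0X)\right|\le\eta\,|\delta|\,\Pn|U_0X|=o_p(n^{-1/2}).
\end{equation}
As $\Pn(U_0X)\to^pd$, substituting (\ref{eq:mle}) gives $\hat\mu_0-\mu_0=p_1^{-1}\Pn(U_0+T)+o_p(n^{-1/2})$. Subtracting this from (\ref{eq:known}) with $a=1$ yields
\[
\widehat{ATT}-ATT=p_1^{-1}\Pn(U_1-U_0-T)+o_p(n^{-1/2}).
\]
The summands have mean zero and finite variance, so the central limit theorem gives (a) with the first expression in (\ref{eq:sigma}). Expanding the square, with $U_1U_0=0$, gives the second. \qed

\medskip
To compare notation, RH define $c=(a_{21}-b_{21})\I^{-1}(a_{21}-b_{21})^T-b_{21}\I^{-1}b_{21}^T$, where $a_{21}$ has rows $0$ and $-d^T$, and $b_{21}$ has rows $E(U_1S^T)$ and $E(U_0S^T)$. Its entries are $c_{11}=0$, $c_{12}=d^T\I^{-1}E(U_1S)$ and $c_{22}=d^T\I^{-1}d+2d^T\I^{-1}E(U_0S)$. These are the constants in (a), since $E(T^2)=d^T\I^{-1}d$.

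\section{Consistency of the Variance Estimators}\label{app:B}

Write $\|f\|_n=(\Pn|f|^2)^{1/2}$. By (\ref{eq:max}) with $Z=w_0^{1/2}$, $\|w_0\|_n^2\le(\max_iw_{0i})\Pn w_0=o_p(n)$, and so $\|\hat w_0\|_n\le\exp(\eta)\|w_0\|_n=o_p(\sqrt n)$. Now
\[
\hat U_1-U_1=-A(\hat\mu_1-\mu_1),\qquad \hat U_0-U_0=\{\exp(\delta^TX)-1\}U_0-\hat w_0(\hat\mu_0-\mu_0).
\]
Since $\eta=o_p(1)$ and $\hat\mu_a-\mu_a=O_p(n^{-1/2})$, it follows that $\|\hat U_a-U_a\|_n\to^p0$. The Cauchy-Schwarz inequality then gives $\hat d\to^pd$. Next, $|\hat e_i-e_i|\le\eta$ for all $i$, so $\|\hat S-S\|_n\to^p0$ and $\hat\I\to^p\I$. Hence $\|\hat T-T\|_n\to^p0$. As $\hat q_a\to^pp_1$, the triangle inequality applied to (\ref{eq:est}) gives
\[
(\hat\Sigma^*)^{1/2}=p_1^{-1}\|U_1-U_0\|_n+o_p(1),\qquad\hat\Sigma^{1/2}=p_1^{-1}\|U_1-U_0-T\|_n+o_p(1).
\]
The law of large numbers now proves (b). \qed

\medskip
The same lines apply if $\hat\Sigma^*$ is computed with the true weights, or with $\hat q_1$ in place of $\hat q_0$, as in RH.

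RH define $\hat\Sigma$ from the stacked function $\psi=(S^T,U_1,U_0)^T$. Let $\hat{\mathbb A}$ be minus the derivative of $\Pn\psi$ with respect to $(\alpha,\mu_1,\mu_0)$ at the estimates. Their sandwich estimator is the sample mean of $(z_1-z_0)^2$, where $(z_\alpha^T,z_1,z_0)^T=\hat{\mathbb A}^{-1}\hat\psi$. Written out, this linear system is
\[
\hat\I z_\alpha=\hat S,\qquad\hat q_1z_1=\hat U_1,\qquad\hat q_0z_0-\hat d^Tz_\alpha=\hat U_0.
\]
Thus $z_1=\hat U_1/\hat q_1$ and $z_0=(\hat U_0+\hat T)/\hat q_0$, which is (\ref{eq:est}).

Parts (a) and (b) also hold if (C2) is replaced by the classical regularity conditions: $\hat\alpha$ is consistent, $\I$ is nonsingular, and $|\psi|^2$ and the derivative of $\psi$ have integrable envelopes near the true parameter. In that case one uses Lemma 4.3 of \citet{NM} in place of the bound on $\eta$. That lemma states that $\Pn f_{\hat\xi}\to^pE(f_\xi)$ if $\hat\xi\to^p\xi$ and $f$ is continuous in the parameter with an integrable envelope near $\xi$. With the mean value theorem it gives (\ref{eq:mle}) and shows that the left side of (\ref{eq:rem}) is $o_p(n^{-1/2})$. It also gives the convergence of $\hat q_a$, $\hat d$, $\hat\I$ and $\Pn(\hat\psi\hat\psi^T)$, and hence (b).

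\section{Expansion of the Logistic MLE}\label{app:C}

The following proof of (\ref{eq:mle}) is the concavity argument of \citet{HP}. Let $\ell_n(t)$ be the log likelihood at $\alpha+t/\sqrt n$ minus its value at $\alpha$. Its gradient at $0$ is $G_n=\sqrt n\,\Pn S=O_p(1)$, and its Hessian at $t$ is
\[
-\Pn\{g(\alpha^TX+t^TX/\sqrt n)XX^T\},\qquad g(x)=\exp(x)/\{1+\exp(x)\}^2.
\]
So $\ell_n$ is strictly concave when $\Pn(XX^T)$ is nonsingular, an event with probability tending to one. Because $|(\log g)'|\le1$, (\ref{eq:max}) shows that $g(\alpha^TX_i+t^TX_i/\sqrt n)/g(\alpha^TX_i)\to^p1$, uniformly over $i\le n$ and over $t$ in any bounded set. The Hessian therefore tends to $-\I$ uniformly on bounded sets, and by Taylor's theorem
\[
\ell_n(t)=t^TG_n-\tfrac12t^T\I t+o_p(1)
\]
uniformly on bounded sets.

The quadratic is maximized at $t_n=\I^{-1}G_n=O_p(1)$. For fixed $r>0$, it is lower by at least a fixed positive amount on the sphere $|t-t_n|=r$. With probability tending to one, $\ell_n$ is therefore smaller everywhere on that sphere than at $t_n$. By strict concavity it then has a unique maximizer, which lies inside the sphere. Hence $\sqrt n\,\delta-t_n\to^p0$, which is (\ref{eq:mle}). \qed

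\end{document}
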